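# Nested Bandits: Minimax Regret up to an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nested bandit problem, the $n$ alternatives are the leaves of a tree, and each choice reveals the cost increments along its branch. The best known regret bound is $O(\sqrt{n_{\rm eff}T})$, where $\sqrt{n_{\rm eff}}$ is a sum with one term per level of the tree. We show that the levels combine, very nearly, in squares. For an explicit quadratic size $D\le n_{\rm eff}$, we give an algorithm with regret $O((1+\log\kappa)\sqrt{DT})$, where $\kappa\le\min\{n_{\rm eff}/D,\,1+\log n\}$. We also determine the minimax regret, up to a factor $O(\log\log n)$, at every horizon and on every tree whose branches have equal total range. The iterated logarithm cannot be removed. On the quadtree of depth $L$, the minimax regret against an adversary that sees past choices is $\Theta(\sqrt{LT}\log L)$, whereas the previous guarantee was $O(L\sqrt T)$.

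## 1. Introduction

Suppose that a courier must choose every morning where to wait for orders. The city is cut into four quadrants, each quadrant into four smaller ones, and so on $L$ times, which leaves $n=4^L$ locations. Each cell adds a delay of at most its side length to all locations inside it. In the evening, the courier learns the delays of the $L$ cells that contain the chosen location.

Taken alone, level $\ell$ is a bandit problem with $4^\ell$ arms and losses of size $2^{-\ell}$, so its regret is of order $\sqrt T$. What is the price of facing all $L$ levels at once? The nested exponential weights algorithm of Martin, Mertikopoulos, Rahier and Zenati [12] pays $O(L^{3/2}\sqrt T)$. Eldowa, Rahier, Cablant, Mertikopoulos and Gaillard [9] reduced this to $O(L\sqrt T)$, the sum of the prices of the levels. One might expect that sum to be optimal, but the correct order turns out to be $\sqrt{LT}\log L$.

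**Our contributions.** Split the tree into $n$ chains by always following the child with the longest remaining branch. Let $D$ be the sum of the squared lengths of these chains. We prove three results.

1. A new algorithm has regret $O((1+\log\kappa)\sqrt{DT})$ on every tree, where $1\le\kappa\le\min\{n_{\rm eff}/D,\,L,\,1+\log n\}$ (Theorem 1). The overhead over $\sqrt{DT}$ thus drops from $\sqrt{n_{\rm eff}/D}$ to at most its logarithm.
2. If all branches have the same total range, an explicit quantity gives the minimax regret at every horizon, up to a factor $O(\log\log n)$. For $T\ge n$ this quantity is of order $\sqrt{DT}$ (Theorem 2).
3. In the courier's problem, the bound of Theorem 1 is optimal up to a universal constant, including the factor $\log\kappa$ (Theorem 3).

**Related work.** The model, the estimator we use, and the idea of nesting entropies are due to Martin et al. [12], whose main bound is $2\sqrt{n_{\rm eff}T\log n}$. The closest result to ours is that of Eldowa et al. [9]. For ranges that depend only on the level, they obtain $15\sqrt{n_{\rm eff}}+4\sqrt{5n_{\rm eff}T}$ with a nested version of the Tsallis entropy of [2, 13]. They also observe that the analysis may redistribute a cost estimate among the nodes of the tree, and we rely on this freedom. Their results on stochastic losses and two-point feedback, extended to contexts in [8], concern questions we do not address. Sums over scales also arise in algorithmic chaining [6], and unstructured arms with unequal ranges are studied in [5].

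Several of our tools are borrowed. Adding regularizers to combine their curvatures goes back at least to [4]. Our reference strategy is an optimal design in the manner of Kiefer and Wolfowitz [11], and we count martingale crossings as in Dubins [7]. The lower bound of Theorem 2 uses the change of measure of [3]. Theorem 3 uses the second moment method for a path hidden in a tree [1], with a random offset suggested by the $L^2$ regime of multiplicative chaos [10].

## 2. The model

### 2.1. Classes and costs

Let $\mathcal A$ be a set of $n$ alternatives. Let $\mathcal S_1,\dots,\mathcal S_L$ be successively finer partitions of $\mathcal A$, the last one into singletons. Their members are called *classes*, and $\mathcal S$ is the disjoint union of these partitions. The classes form a tree below the root $\mathcal A$, which is not counted in $\mathcal S$. We write $S'\succcurlyeq S$ if $S'\in\mathcal S$ is $S$ or an ancestor of $S$. The class of level $\ell$ containing $a$ is $S_\ell(a)$. For $x\in\Delta(\mathcal A)$, we put $x_S=\sum_{a\in S}x_a$.

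Each class has a known *range* $R_S>0$. At stage $t$ it carries an increment $r_{S,t}\in[0,R_S]$, and the cost of $a$ is $c_{a,t}=\sum_{S\ni a}r_{S,t}$. As in [12, Proposition 1], a range is indexed by the class whose increment it bounds. In this notation,
$$\sqrt{n_{\rm eff}}=\sum_{\ell=1}^L\Big(\sum_{S\in\mathcal S_\ell}R_S^2\Big)^{1/2}.$$

### 2.2. Sequence of events

At stage $t$, nature fixes the increments while the learner draws $a_t$ from a mixed strategy $X_t$. The learner then observes $r_{S,t}$ for all $S\ni a_t$. As in [9], nature may randomize and may react to earlier choices. The regret against $p\in\Delta(\mathcal A)$ and the minimax regret are
$$\operatorname{Reg}_p(T)=\sum_{t=1}^T\langle c_t,X_t-p\rangle,\qquad V_T=\inf_{\rm learner}\ \sup_{\rm nature}\ \max_p\ \mathbb E[\operatorname{Reg}_p(T)].$$

### 2.3. Two measures of size

The *height* of a class is $h_S=R_S+\max_{S'}h_{S'}$, where the maximum is over the children of $S$ and is zero at level $L$. Link each class above level $L$ to one child of maximal height. This splits $\mathcal S$ into $n$ chains, one ending at each alternative. Let $\lambda_a$ be the sum of the ranges on the chain of $a$, and define
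$$D=\sum_{a}\lambda_a^2,\qquad G=\max_{x\in\Delta(\mathcal A)}\sum_SR_S\sqrt{x_S},\qquad \kappa=\frac{G^2}{D}.$$
Telescoping along each chain gives
$$D=\sum_Sm_S,\qquad\text{where } m_S=h_S^2-(h_S-R_S)^2.$$

**Proposition 1.** *We have $1\le\kappa\le\min\{n_{\rm eff}/D,\ L,\ 1+\log n\}$.*

The proof is in Appendix B.

## 3. The capped nested entropy algorithm

The algorithm is an instance of follow the regularized leader. Its regularizer lets the cost estimate of a class be shared among many entropy terms below that class. To keep the regularizer's range small, each of these terms accepts only a limited amount of probability mass.

### 3.1. A reference strategy

Let $\pi$ maximize the concave function
$$x\mapsto\sum_S\Big(\frac{m_S}{D}\log x_S+\frac{2R_S}{G}\sqrt{x_S}\Big)$$
over $\Delta(\mathcal A)$. Then $\pi$ has full support. Give each class the weight
$$\mu_S=\frac{m_S}{D\pi_S}+\frac{R_S}{G\sqrt{\pi_S}}.$$
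The partial derivative at $\pi$ with respect to $x_a$ is $\sum_{S\ni a}\mu_S$. By optimality it does not depend on $a$, so it equals its average $\sum_S\pi_S\mu_S\le2$. Hence
$$\sum_{S\ni a}\mu_S\le2,\qquad m_S\le D\pi_S\mu_S,\qquad R_S\le G\mu_S\sqrt{\pi_S}.\tag{1}$$

### 3.2. Stopping depths and the capped entropy

We attach a bookkeeping depth to each alternative. Let $\Omega=\mathcal A\times\{0,\dots,L\}$, and let $x(z)\in\Delta(\mathcal A)$ be the first marginal of $z\in\Delta(\Omega)$. For $S\in\mathcal S_j$, let $\Omega_S=\{(a,J):a\in S,\ J\ge j\}$ be the set of pairs that reach $S$. The algorithm works on the polytope
$$\mathcal Z=\{z\in\Delta(\Omega):z(\Omega_S)\le\kappa^2\pi_S\text{ for all }S\in\mathcal S\}.$$
The caps do not restrict $x(z)$, since mass can always be placed at depth $0$.

For $S\in\mathcal S_j$ and $\omega=(a,J)\in\Omega_S$, the *remaining distance* is
$$d_S(\omega)=\kappa^{-1}+\sum_{i=j}^J\mu_{S_i(a)}\ \in[\kappa^{-1},3].$$
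Let $\nu(dy)=3y^2dy$ on $(0,3]$. We blur the remaining distance into the density
$$q_S(z;y)=\frac1{\pi_S}\sum_{\omega\in\Omega_S}z_\omega\frac{\mathbf 1\{y\le d_S(\omega)\}}{d_S(\omega)^3}.$$
It is linear in $z$, nonincreasing in $y$, and at most $\kappa^5$ on $\mathcal Z$. Put
$$f(q)=q\log\frac{e\kappa^5}{q},\qquad\Lambda=\log(27e\kappa^5),\qquad E_S(z)=\frac1\Lambda\int f(q_S(z;y))\,\nu(dy),$$
with $f(0)=0$. The *capped nested entropy* is
$$\Phi(z)=\frac1G\sum_SR_S\sqrt{x_S(z)}+\sum_S\mu_S\pi_S\Big(E_S(z)+2\sqrt{E_S(z)}\Big).\tag{2}$$
The first sum is the nested Tsallis entropy of [9], with class-dependent ranges. The improvement comes from the second sum.

### 3.3. The algorithm

We estimate costs with the nested importance-weighted estimator of [12].

> **Algorithm 1.** For $t=1,2,\dots$:
>
> 1. Set $\eta_t=1/(5\Lambda\sqrt{Dt})$.
> 2. Choose $Z_t\in\arg\max_{z\in\mathcal Z}\big\{\Phi(z)-\eta_t\sum_{s<t}\langle\hat c_s,x(z)\rangle\big\}$.
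> 3. Draw $a_t\sim X_t=x(Z_t)$.
> 4. Set $\hat r_{S,t}=r_{S,t}\mathbf 1\{a_t\in S\}/X_{S,t}$ and $\hat c_{a,t}=\sum_{S\ni a}\hat r_{S,t}$.

Each $q_S(z;\cdot)$ is a step function whose possible breakpoints do not depend on $z$. The integrals are therefore finite sums, and step 2 is a concave program in $n(L+1)$ variables.

## 4. Analysis and results

Our main guarantee holds on every tree.

**Theorem 1.** *For all $T\ge1$ and $p\in\Delta(\mathcal A)$, Algorithm 1 satisfies*
$$\mathbb E[\operatorname{Reg}_p(T)]\le105\,\Lambda\sqrt{DT}<525\,(1+\log\kappa)\sqrt{DT}.$$

Since $1+\log\kappa\le2\sqrt\kappa$, this bound is always $O(\sqrt{n_{\rm eff}T})$. It is of strictly smaller order whenever $n_{\rm eff}/D\to\infty$. The gain is in the order of growth: the numerical constant is not optimized and is larger than those of [9, 12].

Null ranges can be raised to a small positive value. As $D$ and $G$ are continuous in the ranges, the bound $525(1+\log\kappa)\sqrt{DT}$ is then attainable whenever $D>0$.

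To cover short horizons as well, let $\varepsilon_T$ be the unique positive solution of
$$T\varepsilon^2=\sum_a(\lambda_a-\varepsilon)_+^2.$$
Clearly $T\varepsilon_T\le\sqrt{DT}$. The triangle inequality gives $(\sqrt T+\sqrt n)\varepsilon_T\ge\sqrt D$, so $T\varepsilon_T\ge\frac12\sqrt{DT}$ for $T\ge n$.

Call the structure *balanced* if $|\mathcal S_1|\ge2$ and $\sum_{S\ni a}R_S$ is the same for all $a$. The second condition holds whenever the ranges depend only on the level.

**Theorem 2.** *For every structure and every $T\ge1$,*
$$V_T\le526\,\big(1+\log\min\{L,\,1+\log n\}\big)\,T\varepsilon_T.$$
*If the structure is balanced, then $V_T\ge T\varepsilon_T/128$, even when nature must use increments that are i.i.d. over time.*

Some form of balance is needed for the lower bound, since an alternative with negligible total range can be played at negligible regret. The last result shows that the remaining logarithm is real.

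**Theorem 3.** *Consider the complete $4$-ary tree of depth $L\ge12$, with range $2^{-\ell}$ at level $\ell$. For $T\ge L4^L$,*
$$10^{-3}\sqrt{LT}\,\log L\ \le\ V_T\ \le\ 525\,(1+\log L)\sqrt{3LT}.$$

On this tree $4^{-\ell}\le m_S\le3\cdot4^{-\ell}$ and $G=L$, so $L\le D\le3L$ and $L/3\le\kappa\le L$. The upper bound is thus an instance of Theorem 1. The lower bound shows that no algorithm can replace $\log\kappa$ in Theorem 1 by $o(\log\kappa)$.

**Proof outline of Theorem 1.** The regularizer takes values in $[0,11]$, so it suffices to bound the stability term of each stage by $O(\eta\Lambda^2D)$. The blurring in $q_S$ ensures that moving mass deeper never lowers the entropy. Consequently, mass stops only where it meets a cap (Appendix A).

Classes at or below such a cap, and classes of very small probability, are handled by the Tsallis term at total cost $O(\eta D)$. The estimate of any other class is spread over the entropy terms between that class and the stopping depth. Along a branch, the resulting variance is governed by $D\sum_S\mu_S/d_S\le D\log(3\kappa)$. The importance weights $\pi_S/x_S$ also enter this variance. They form a martingale along a random branch, and the terms $\sqrt{E_S}$ allow us to control them by counting its downcrossings (Appendices B and C). Theorems 2 and 3 are proved in Appendix D.

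## 5. Examples

We compare two balanced trees with range $2^{-\ell}$ at level $\ell$. The first is the quadtree of Theorem 3. The second is a *staggered tree* with top classes $i=2,\dots,L$. Class $i$ contains $4^i$ alternatives, stays whole through level $i-1$, and splits into singletons at level $i$.

If top class $i$ has mass $x_i$, its subtree contributes at most $3\sqrt{x_i}$ to $\sum_SR_S\sqrt{x_S}$. Its height is at least $1/2$. Hence $(L-1)/4\le D\le G^2\le9(L-1)$ and $\kappa\le36$. On both trees, $D$, $\sqrt{n_{\rm eff}}$ and $\log n$ are of order $L$. For large $T$, Theorems 1–3 give the last column below.

| | Bound of [12] | Bound of [9] | Minimax regret |
|---|---|---|---|
| Quadtree | $O(L^{3/2}\sqrt T)$ | $O(L\sqrt T)$ | $\Theta(\sqrt{LT}\log L)$ |
| Staggered tree | $O(L^{3/2}\sqrt T)$ | $O(L\sqrt T)$ | $\Theta(\sqrt{LT})$ |

Both ends of Theorem 2 are therefore attained. We leave two questions open. One is to locate each individual tree between these ends. The other is whether the factor $\log L$ persists against an oblivious adversary, since the adversary of Theorem 3 reacts to the learner's visit counts.

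## Appendix A. The capped entropy and its properties

For a function $g$ on $(0,3]$, let $[g]_d=d^{-3}\int_0^dg\,d\nu$ be its $\nu$-average over $(0,d]$. By the definition of $q_S$,
$$\pi_S\int g(y)\,q_S(z;y)\,\nu(dy)=\sum_{\omega\in\Omega_S}z_\omega\,[g]_{d_S(\omega)}.\tag{3}$$

**Lemma A.1.** *On $\mathcal Z$, the function $\Phi$ is continuous and concave, and $0\le\Phi\le11$. Moreover, with $\rho_S=x_S(z)/\pi_S$,*
$$0\le E_S(z)\le\max\{\rho_S,\sqrt{\rho_S}\}.$$

*Proof.* The function $f$ is continuous, concave and nonnegative on $[0,\kappa^5]$, and $E\mapsto E+2\sqrt E$ is concave and increasing. This gives continuity, concavity and nonnegativity.

Let $\bar\rho=\int q_S\,d\nu=z(\Omega_S)/\pi_S\le\rho_S$. The measure $\nu$ has mass $27$, so Jensen's inequality and $1+u\le e^u$ give
$$E_S\le\frac{27}{\Lambda}f\Big(\frac{\bar\rho}{27}\Big)=\bar\rho\Big(1+\frac{\log(1/\bar\rho)}\Lambda\Big)\le\bar\rho^{\,1-1/\Lambda}.$$
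As $\Lambda\ge4$, the bound on $E_S$ follows. In particular $E_S+2\sqrt{E_S}\le1+2E_S\le3+2\rho_S$. By (1), the second sum in (2) is at most $\sum_S\mu_S(3\pi_S+2x_S)\le10$. The first term of (2) is at most $1$. ∎

Given $x$, call a class $S$ *saturated* if $x_S\ge\kappa^2\pi_S$.

**Lemma A.2.** *Let $z$ maximize $\Phi(z)-\langle C,x(z)\rangle$ over $\mathcal Z$ for some $C\in\mathbb R^{\mathcal A}$, and let $x=x(z)$.*

*(a) We have $z_{(a,L)}>0$ for all $a$, and $\Phi$ is differentiable at $z$.*

*(b) If no class $S'\succcurlyeq S$ is saturated, then $z(\Omega_S)=x_S$.*

*Proof.* (a) Suppose that $z_{(a,L)}=0$, so that $E_S(z)=0$ for $S=S_L(a)$. The point $z^0=\pi\otimes\delta_L$ belongs to $\mathcal Z$ and has $E_S(z^0)>0$. Move from $z$ to $(1-s)z+sz^0$. By concavity, $\sqrt{E_S}$ gains at least $\sqrt{sE_S(z^0)}$, while every other term of the objective loses at most $O(s)$. For small $s$, this contradicts optimality.

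Hence all $x_S$ and $E_S(z)$ are positive. Since $d_S(a,J)\le d_S(a,L)$, each linear form $q_S(\cdot\,;y)$ is either identically zero or positive at $z$. Differentiability follows. From now on, values of $y$ for which the form is identically zero are omitted from integrals.

(b) Suppose that $z_{(a,J)}>0$ with $J<L$, and that $S^+=S_{J+1}(a)$ is not saturated. Transfer a small mass from $(a,J)$ to $(a,J+1)$. This leaves $x$ unchanged. It affects only the cap at $S^+$, which is slack because $z(\Omega_{S^+})\le x_{S^+}<\kappa^2\pi_{S^+}$.

For any class $S$, the derivative $\partial E_S/\partial z_\omega$ vanishes if $\omega\notin\Omega_S$, and otherwise
$$\frac{\partial E_S}{\partial z_\omega}=\frac1{\Lambda\pi_S}\Big[\log\frac{\kappa^5}{q_S(z;\cdot)}\Big]_{d_S(\omega)}.$$
The function in brackets is nondecreasing in $y$, so its average over $(0,d]$ is nondecreasing in $d$. For $j\le J$, the derivative of $E_{S_j(a)}$ along the transfer is therefore nonnegative. The derivative of $E_{S^+}$ is positive, because $q_{S^+}<\kappa^5$. No other term changes, and this contradicts optimality.

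Thus $z_{(a,J)}>0$ with $J<L$ forces $S_{J+1}(a)$ to be saturated. If no $S'\succcurlyeq S$ is saturated, every pair $(a,J)$ in the support of $z$ with $a\in S$ must then belong to $\Omega_S$. ∎

The next lemma recovers reciprocal distances from the blurred variable $y$.

**Lemma A.3.** *For $s\ge0$, let $\phi_s(y)=\frac1{y+s}-\frac{y}{3(y+s)^2}$. Then $\phi_s\ge0$, and*
$$[\phi_s]_d=\frac1{d+s},\qquad[\phi_s\phi_{s'}]_d\le\frac3{(d+s)(d+s')}.$$

*Proof.* The identity holds because $3y^2\phi_s(y)$ is the derivative of $y^3/(y+s)$. For the inequality, note that $0\le y\phi_s(y)\le y/(y+s)\le d/(d+s)$ on $(0,d]$. ∎

## Appendix B. Auxiliary bounds

Put $I_S=(h_S-R_S,\,h_S]$. Along any branch these intervals are disjoint. Along the chain of $a$ they tile $(0,\lambda_a]$. For $u>0$, the family $\mathcal C(u)=\{S:u\in I_S\}$ therefore consists of pairwise disjoint classes, and their number is $N(u)=\#\{a:\lambda_a\ge u\}$.

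*Proof of Proposition 1.* We have $\sum_SR_S\sqrt{x_S}\ge\sum_a\lambda_a\sqrt{x_a}$, and the maximum of the right side is $\sqrt D$. So $\kappa\ge1$.

The Cauchy–Schwarz inequality, applied within levels and then across them, gives $G^2\le n_{\rm eff}\le L\sum_SR_S^2\le LD$.

Finally, order the chain lengths as $\lambda_{(1)}\ge\dots\ge\lambda_{(n)}$. For every $x$,
$$\sum_SR_S\sqrt{x_S}=\int_0^\infty\sum_{S\in\mathcal C(u)}\sqrt{x_S}\,du\le\int_0^\infty\sqrt{N(u)}\,du=\sum_i\lambda_{(i)}\big(\sqrt i-\sqrt{i-1}\big).$$
The last sum is at most $\sum_i\lambda_{(i)}/\sqrt i\le\sqrt{D(1+\log n)}$. ∎

When a pair $\omega=(a,J)$ is fixed, an index $k$ stands for the class $S_k(a)$. Thus $d_k=\kappa^{-1}+\mu_k+\dots+\mu_J$, and we set $d_{J+1}=\kappa^{-1}$. For $1\le k\le j\le J$, define
$$\beta_{kj}=\frac{R_k\,\mu_j}{\pi_k\,d_k}\sum_{l=k}^j\frac{R_l}{d_l}.$$

**Lemma B.1.** *For every pair $(a,J)$ and every $i\in\{1,\dots,J\}$,*
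$$\sum_{k\le j\le J}\beta_{kj}\le D\log(3\kappa),\qquad\sum_{k=1}^i\sum_{j=i}^J\beta_{kj}\le8D.$$

*Proof.* Let $H_k=R_k+\dots+R_J$, so that $H_k\le h_k$ and $H_{J+1}=0$. By (1),
$$R_kH_k\le H_k^2-H_{k+1}^2\le m_k\le D\pi_k\mu_k.\tag{4}$$
Since $\sum_{j=l}^J\mu_j\le d_l$, we get
$$\sum_{j=k}^J\beta_{kj}\le\frac{R_kH_k}{\pi_kd_k}\le D\frac{\mu_k}{d_k}\le D\log\frac{d_k}{d_{k+1}}.$$
Summing over $k$ proves the first bound.

For the second, put
$$\tau_k=\sum_{l=k}^J\frac{H_l^2-H_{l+1}^2}{D\pi_l}.$$
By (4), $\tau_k\le d_k$. The ratio $\tau_k/H_k^2$ is a weighted average of the nondecreasing sequence $1/(D\pi_l)$ over $l\ge k$, so it is nondecreasing in $k$. Hence $H_l\le H_k\sqrt{d_l/\tau_k}$ for $l\ge k$. Applying this to the first $l\ge k$ with $d_l\le u$, if there is one, gives
$$\sum_{l=k}^JR_l\mathbf 1\{d_l\le u\}\le H_k\sqrt{u/\tau_k}\qquad\text{for all }u>0.$$
Take $u=d_i/s$ and integrate over $s\in(0,1)$ to obtain
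$$\sum_{l=k}^JR_l\min\{1,d_i/d_l\}\le2H_k\sqrt{d_i/\tau_k}.$$
Now $\sum_{j\ge\max\{i,l\}}\mu_j\le\min\{d_i,d_l\}$, and $d_k\ge\max\{d_i,\tau_k\}$ for $k\le i$. Together with (4), this yields
$$\sum_{k=1}^i\sum_{j=i}^J\beta_{kj}\le2\sum_{k=1}^i\frac{R_kH_k}{\pi_kd_k}\sqrt{\frac{d_i}{\tau_k}}\le2D\sum_{k=1}^i(\tau_k-\tau_{k+1})\frac{\sqrt{d_i/\tau_k}}{\max\{d_i,\tau_k\}}.$$
The function $\tau\mapsto\sqrt{d_i/\tau}/\max\{d_i,\tau\}$ is decreasing and has integral $4$ over $(0,\infty)$. The right side is therefore at most $8D$. ∎

Let $x$ have full support. For $a\in\mathcal A$, put $Y_0=1$, $Y_k=\pi_{S_k(a)}/x_{S_k(a)}$ and $Y^*=\max_{0\le k\le L}Y_k$.

Fix $b>1$. Let $\sigma_1$ be the first index with $Y\ge b$, let $\sigma'_1$ be the first later index with $Y\le b/2$, let $\sigma_2$ be the first index after that with $Y\ge b$, and so on. The number $K_b$ of finite $\sigma'_r$ is the number of *downcrossings*.

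**Lemma B.2.** *If $a\sim x$, then $\mathbb E[(Y^*)^{3/4}]\le4$ and $\mathbb E[K_b]\le2/b$. Moreover, if $k\le j$, $Y_k\ge b$ and $Y_j\le b/2$, then $k<\sigma'_r\le j$ for some $r$.*

*Proof.* Given $S_k(a)=S$, a child $S'$ is chosen with probability $x_{S'}/x_S$. So $(Y_k)$ is a positive martingale. The maximal inequality gives $\mathbb P(Y^*\ge u)\le1/u$, whence $\mathbb E[(Y^*)^{3/4}]\le1+\int_1^\infty u^{-4/3}du=4$.

The same inequality, applied at time $0$ and at each $\sigma'_r$, gives $\mathbb P(\sigma_r<\infty)\le b^{-1}2^{1-r}$. Summing over $r$ bounds $\mathbb E[K_b]$.

For the last claim, take the largest $r$ with $\sigma_r\le k$. If $\sigma'_r\le k$, then $\sigma_{r+1}\le k$, which is impossible. Hence $k<\sigma'_r\le j$. ∎

## Appendix C. Regret analysis

For a concave function $\psi$, write $B_\psi(u',u)=\psi(u)+\langle\nabla\psi(u),u'-u\rangle-\psi(u')\ge0$. If $\psi$ is scalar and $-\psi''$ is positive and nonincreasing on $(0,\infty)$, then
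$$g\,(u-u')-B_\psi(u',u)\le\frac{g^2}{2|\psi''(u)|}\qquad\text{for }g\ge0,\ u>0,\ u'\ge0.\tag{5}$$
Indeed, the left side is nonpositive if $u'\ge u$. Otherwise $B_\psi(u',u)\ge|\psi''(u)|(u-u')^2/2$.

**Proposition C.1.** *Let $z$ and $x$ be as in Lemma A.2. Fix increments $r_S\in[0,R_S]$, draw $\hat a\sim x$, and put $\hat r_S=r_S\mathbf 1\{\hat a\in S\}/x_S$. For every $\eta>0$,*
$$\mathbb E\max_{z'\in\mathcal Z}\Big\{\sum_S\hat r_S\big(x_S-x_S(z')\big)-\frac1\eta B_\Phi(z',z)\Big\}\le125\,\eta\Lambda^2D.$$

*Proof.* We write $x'$, $q'_S$ and $E'_S$ for the quantities evaluated at $z'$.

**Step 1: Curvature.** Let $w_S=1+E_S(z)^{-1/2}$. By Lemma A.1,
$$w_S\ge\max\{1,\pi_S/x_S\}^{1/4}.\tag{6}$$
Concavity gives $E'_S+2\sqrt{E'_S}\le E_S+2\sqrt{E_S}+w_S(E'_S-E_S)$. Therefore
$$B_\Phi(z',z)\ge\sum_S\frac{R_S}GB_{\sqrt\cdot}(x'_S,x_S)+\sum_S\frac{\mu_S\pi_Sw_S}\Lambda\int B_f(q'_S,q_S)\,d\nu.\tag{7}$$
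Call $S$ *regular* if $x_S\ge\kappa^{-2}\pi_S$ and no $S'\succcurlyeq S$ is saturated. We use the first sum in (7) for the estimates of irregular classes, and the second for those of regular classes.

**Step 2: Irregular classes.** By (5), an irregular class contributes at most $2\eta G\hat r_S^2x_S^{3/2}/R_S$. The expectation of this quantity is at most $2\eta GR_S\sqrt{x_S}$.

The classes with $x_S<\kappa^{-2}\pi_S$ satisfy $\sum R_S\sqrt{x_S}\le G/\kappa$. Every other irregular class is contained in the union $U$ of the saturated classes. The maximal saturated classes are disjoint, so $\pi(U)\le\kappa^{-2}$. By (1) and Cauchy–Schwarz,
$$\sum_{S\subseteq U}R_S\sqrt{x_S}\le G\Big(\sum_{S\subseteq U}\mu_S\pi_S\Big)^{1/2}\Big(\sum_S\mu_Sx_S\Big)^{1/2}\le\frac{2G}\kappa.$$
The expected contribution of all irregular classes is thus at most $6\eta G^2/\kappa=6\eta D$.

**Step 3: Spreading the regular estimates.** Put $\tilde r_S=\hat r_S\mathbf 1\{S\text{ is regular}\}$. For $S'\succcurlyeq S$, let $s(S',S)$ be the sum of the weights $\mu$ on the path from $S'$ (included) to $S$ (excluded). Define the nonnegative functions
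$$g_S=\mu_S\sum_{S'\succcurlyeq S}\tilde r_{S'}\,\phi_{s(S',S)}+\kappa^{-1}\tilde r_S\,\phi_0.$$
For any pair $(a,J)$ and $k\le j\le J$, we have $d_j+s(S_k(a),S_j(a))=d_k$. Lemma A.3 then gives
$$\sum_{j\le J}[g_j]_{d_j}=\sum_{k\le J}\frac{\tilde r_k}{d_k}\Big(\sum_{j=k}^J\mu_j+\kappa^{-1}\Big)=\sum_{k\le J}\tilde r_k.$$
By (3), it follows that $\sum_S\pi_S\int g_Sq'_S\,d\nu=\sum_S\tilde r_S\,z'(\Omega_S)$ for every $z'\in\mathcal Z$. We always have $z'(\Omega_S)\le x'_S$, and Lemma A.2(b) gives $z(\Omega_S)=x_S$ for regular $S$. Hence
$$\sum_S\tilde r_S(x_S-x'_S)\le\sum_S\pi_S\int g_S\,(q_S-q'_S)\,d\nu.$$
Apply (5) for each $S$ and $y$, using $|f''(q)|=1/q$, and then use (3) again. Uniformly in $z'$, the regular classes contribute at most
$$\frac{\eta\Lambda}2\sum_S\frac{\pi_S}{\mu_Sw_S}\int g_S^2q_S\,d\nu=\frac{\eta\Lambda}2\sum_{\omega}z_\omega W(\omega),\qquad W(a,J)=\sum_{j\le J}\frac{[g_j^2]_{d_j}}{\mu_jw_j}.\tag{8}$$

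**Step 4: Second moments.** Fix $(a,J)$. By Lemma A.3,
$$[g_j^2]_{d_j}\le6\mu_j^2\Big(\sum_{k\le j}\frac{\tilde r_k}{d_k}\Big)^2+\frac{6\tilde r_j^2}{\kappa^2d_j^2}.$$
For $k\le l$, we have $\mathbb E[\tilde r_k\tilde r_l]\le R_kR_lY_k\mathbf 1\{Y_k\le\kappa^2\}/\pi_k$. So $\mathbb E[W(a,J)]\le12P+6Q$, where
$$P=\sum_{k\le j\le J}\beta_{kj}\frac{Y_k}{w_j}\mathbf 1\{Y_k\le\kappa^2\},\qquad Q=\sum_{j\le J}\frac{R_j^2}{\kappa^2\pi_j\mu_jd_j^2}\cdot\frac{Y_j}{w_j}.$$
To bound $Q$, use $R_j^2/\pi_j\le G^2\mu_j^2$ from (1) and $Y_j/w_j\le Y_j^{3/4}$ from (6). Since $\sum_j\mu_j/d_j^2\le\sum_j(1/d_{j+1}-1/d_j)\le\kappa$, we obtain
$$Q\le D\,(Y^*)^{3/4}.$$

To bound $P$, consider a term with $Y_k\le\kappa^2$.

- If $Y_k\le4\max\{1,Y_j\}$, then (6) gives $Y_k/w_j\le\sqrt2\,Y_k^{3/4}$.
- Otherwise, let $b$ be the power of two with $b\le Y_k<2b$. Then $4\le b\le\kappa^2$, $Y_j\le b/2$ and $Y_k/w_j\le2b$. By Lemma B.2, one of the $K_b$ downcrossings ends at an index between $k$ and $j$.

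Apply the first bound of Lemma B.1 to the terms of the first kind. Apply its second bound at the end of each downcrossing. This gives
$$P\le\sqrt2\,(Y^*)^{3/4}D\log(3\kappa)+16D\sum_bbK_b,$$
where $b$ runs over the powers of two in $[4,\kappa^2]$. There are at most $3\log\kappa$ of them.

**Step 5: Averaging over branches.** The bounds on $P$ and $Q$ depend only on $a$, whose law under $z$ is $x$. By Lemma B.2,
$$\sum_\omega z_\omega\,\mathbb E[W(\omega)]\le12D\big(4\sqrt2\log(3\kappa)+96\log\kappa\big)+24D\le245\,\Lambda D.$$
Combining this with (8) and Step 2 gives $6\eta D+122.5\,\eta\Lambda^2D\le125\,\eta\Lambda^2D$. ∎

*Proof of Theorem 1.* For this proof, set $\eta_{T+1}=\eta_T$. Define
$$U_t(z)=\frac{\Phi(z)}{\eta_t}-\sum_{s<t}\langle\hat c_s,x(z)\rangle,\qquad M_t=\max_{\mathcal Z}U_t.$$
First-order optimality gives $U_t(z)\le M_t-B_\Phi(z,Z_t)/\eta_t$ on $\mathcal Z$. Let $\Psi_t$ be the maximum in Proposition C.1 at stage $t$. Since $\Phi\le11$,
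$$M_{t+1}\le M_t-\langle\hat c_t,X_t\rangle+\Psi_t+11\big(\eta_{t+1}^{-1}-\eta_t^{-1}\big).$$
Also $M_1\le11/\eta_1$. Evaluating $U_{T+1}$ at $p\otimes\delta_0\in\mathcal Z$ gives $M_{T+1}\ge-\sum_t\langle\hat c_t,p\rangle$. Summing over $t$,
$$\sum_{t=1}^T\langle\hat c_t,X_t-p\rangle\le\frac{11}{\eta_T}+\sum_{t=1}^T\Psi_t.$$
Conditionally on the past and on the increments of stage $t$, the estimate $\hat c_t$ is unbiased and Proposition C.1 applies. Therefore
$$\mathbb E[\operatorname{Reg}_p(T)]\le\frac{11}{\eta_T}+125\Lambda^2D\sum_{t=1}^T\eta_t\le(55+50)\,\Lambda\sqrt{DT}.$$
Finally, $\Lambda=\log(27e)+5\log\kappa<5(1+\log\kappa)$. ∎

## Appendix D. Minimax bounds

### D.1. Proof of Theorem 2

Write $\varepsilon=\varepsilon_T$.

**Upper bound.** Let $R'_S$ be the length of $I_S\cap(\varepsilon,\infty)$. By induction from the leaves, these ranges have heights $(h_S-\varepsilon)_+$. The same chains can be used, so their quadratic size is $\sum_a(\lambda_a-\varepsilon)_+^2=T\varepsilon^2$.

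Run Algorithm 1 on the increments $r_{S,t}R'_S/R_S$, treating null ranges as described after Theorem 1. The intervals along a branch are disjoint, so this rescaling lowers each cost by an amount in $[0,\varepsilon]$. The true regret thus exceeds the rescaled regret by at most $T\varepsilon$. Theorem 1 and Proposition 1 give the claim.

**Lower bound.** Let $H$ be the common total range of the branches. The intervals along every branch now tile $(0,H]$. For $u\in(0,H]$, the family $\mathcal C(u)$ is therefore a partition of $\mathcal A$ into at least two classes.

Put $u_k=H2^{-k}$ and $b_k=u_k/2$, where $k$ runs over the integers $k\ge0$ with $u_k>\varepsilon/2$. Let $C_k(a)$ be the member of $\mathcal C(u_k)$ containing $a$. If $\lambda_a>\varepsilon$, one of these $k$ satisfies $\lambda_a/2<u_k\le\lambda_a$. Hence
$$D':=\sum_kN(u_k)b_k^2\ge\frac1{16}\sum_{\lambda_a>\varepsilon}\lambda_a^2\ge\frac{T\varepsilon^2}{16}.$$

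Take independent Bernoulli variables $\xi_{k,C,t}$ for $C\in\mathcal C(u_k)$. For any $a\in S$, set
$$r_{S,t}=\sum_k\big|I_S\cap(u_k/2,u_k]\big|\;\xi_{k,C_k(a),t}.$$
This does not depend on the choice of $a$, because a nonempty intersection forces $C_k(a)\succcurlyeq S$. The increments lie in $[0,R_S]$, and $c_{a,t}=\sum_kb_k\xi_{k,C_k(a),t}$. We may assume that the learner sees all the variables $\xi_{k,C_k(a_t),t}$, since they determine the feedback.

Let $\varpi$ maximize $\sum_k\sum_{C\in\mathcal C(u_k)}b_k^2\log x_C$ over $\Delta(\mathcal A)$, and put
$$s_k(a)=\frac{b_k^2}{D'\varpi_{C_k(a)}}.$$
The optimality conditions give $\sum_ks_k(a)\le1$, with equality if $\varpi_a>0$.

Let $\gamma=\varepsilon/32$. Under $\mathbb P_0$, all the variables have mean $1/2$. Under $\mathbb P_{a^*}$, the mean of $\xi_{k,C_k(a^*),t}$ is lowered by $\gamma s_k(a^*)/b_k\le1/8$. Draw $a^*\sim\varpi$. Under $\mathbb P_{a^*}$, playing $a$ has mean regret $\gamma(1-s(a^*,a))$ against $a^*$, where
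$$s(a^*,a)=\sum_ks_k(a)\mathbf 1\{a^*\in C_k(a)\}\in[0,1].$$
For each fixed $a$, the average of $s(a^*,a)$ over $a^*$ is $\sum_kb_k^2/D'\le1/2$.

For $\theta\le1/4$, the divergence of $\mathrm{Ber}(1/2)$ from $\mathrm{Ber}(1/2-\theta)$ is $-\frac12\log(1-4\theta^2)\le4\theta^2$. The chain rule, applied to the laws of the learner's history, gives
$$\sum_{a^*}\varpi_{a^*}\mathrm{KL}(\mathbb P_0\|\mathbb P_{a^*})\le\sum_t\mathbb E_0\sum_k\varpi_{C_k(a_t)}\frac{4\gamma^2s_k(a_t)^2}{b_k^2}\le\frac{4T\gamma^2}{D'}\le\frac1{16}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. The average regret is then at least $\gamma T(1-\frac12-\frac14)=T\varepsilon/128$. ∎

### D.2. Proof of Theorem 3

Only the lower bound remains. Nature favors a hidden branch, most strongly near a front that moves toward the root from a hidden starting level.

**Step 1: The adversary.** Let $M=\lfloor L/4\rfloor$ and $T_0=\lfloor T/M\rfloor\ge4^L$. Use $M$ epochs of $T_0$ stages each, and set all increments to zero afterward. Draw $a^*$ uniformly from $\mathcal A$ and, independently, $J$ uniformly from $\{3M+1,\dots,4M\}$. Define
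$$Q_k=\lceil32\,T_04^{-k}\rceil\le64\,T_04^{-k},\qquad\alpha(d)=\frac{1}{2d}\ \text{ for }1\le d\le M,$$
and $\alpha(d)=0$ for all other integers $d$.

At each stage, set $r_{S,t}=R_S(1-\xi_{S,t})/2$ with fresh independent signs $\xi_{S,t}$. In epoch $i$, the sign of $S_k(a^*)$ has mean
$$\theta_{k,i}=\alpha(J-i-k+1)/\sqrt{Q_k}$$
as long as that class has been visited fewer than $Q_k$ times in the epoch. All other signs are fair. A level with $\theta_{k,i}>0$ satisfies $4\le k\le J-i$, so $Q_k\le T_0/4$.

Let $B_i$ be the union of all classes, of any level $k$, that are visited at least $Q_k$ times in epoch $i$. The maximal such classes are disjoint and receive at most $T_0$ visits in total. Hence $|B_i|\le n/32$.

**Step 2: The front escapes $B_i$.** We claim that for each epoch $i$,
$$\mathbb P\big(S_{J-i}(a^*)\subseteq B_i\big)\le1/2.\tag{9}$$

The observations can be generated from tapes of $T_0$ signs, one tape for each class and epoch, with each visit reading the next entry. Given $(a^*,J)$, the entries are independent. The first $Q_k$ entries of the tape of $S_k(a^*)$ in epoch $i'$ have mean $\theta_{k,i'}$, and all others are fair.

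Fix the learner's internal randomness. Then $B_i$ is a function of the collection $\xi$ of tapes from epochs $1,\dots,i$. Let $\mathcal L_{a,J}(\xi)$ be the likelihood ratio of $\xi$ under $(a,J)$ with respect to fair tapes.

Draw $\tilde a$ uniformly from $S_{J-i}(a^*)$. Then $\tilde a$ is uniform and independent of $J$. Given $(\tilde a,J)$, the alternative $a^*$ is uniform in $S_{J-i}(\tilde a)$. Let $\mathbb P_0$ be the law under which $\xi$ is fair and $\tilde a$ is uniform and independent of $\xi$. The density $F$ of $(\xi,\tilde a)$ with respect to $\mathbb P_0$ is the average of $\mathcal L_{a,J}(\xi)$ over the law of $(a^*,J)$ given $\tilde a$. By Cauchy–Schwarz,
$$\mathbb P\big(S_{J-i}(a^*)\subseteq B_i\big)\le\mathbb P(\tilde a\in B_i)\le\sqrt{\mathbb E_0[F^2]/32}.$$
It suffices to prove that $\mathbb E_0[F^2]\le8$.

Given $\tilde a$, take two independent copies $(a,J)$ and $(a',J')$. By symmetry, label them so that $\delta=J'-J\ge0$. Both alternatives lie in $S_{J-i}(\tilde a)$, and $a$ is uniform there independently of $a'$. Their last common level is therefore $J-i+\Gamma$, where $\mathbb P(\Gamma\ge g\mid J,J')\le4^{-g}$.

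For a fair sign $\zeta$, we have $\mathbb E[(1+\theta\zeta)(1+\theta'\zeta)]=1+\theta\theta'\le e^{\theta\theta'}$. Thus
$$\log\mathbb E_0[\mathcal L_{a,J}\mathcal L_{a',J'}]\le\sum_{i'\le i}\ \sum_{k\le J-i+\Gamma}\alpha(J-i'-k+1)\,\alpha(J'-i'-k+1).$$
A given value $d=J-i'-k+1$ requires $J-i+1-d\le k\le J-i+\Gamma$, so it occurs at most $d+\Gamma$ times. The double sum is consequently at most
$$\frac14\sum_{d=1}^{M-\delta}\frac{d+\Gamma}{d(d+\delta)}\le\frac14\Big(1+\log\frac M{\delta+1}\Big)+\frac\Gamma2.$$
Each value of $\delta\in\{0,\dots,M-1\}$ has probability at most $2/M$. Therefore
$$\mathbb E_0[F^2]\le e^{1/4}\cdot\frac2M\sum_{j=1}^M\Big(\frac Mj\Big)^{1/4}\cdot\sum_{g\ge0}\Big(\frac{\sqrt e}4\Big)^g\le e^{1/4}\cdot\frac83\cdot2<8,$$
which proves (9).

**Step 3: The regret.** Given the hidden variables, the past and $a_t$, the mean of $c_{a_t,t}-c_{a^*,t}$ is a sum of nonnegative terms, one per level. The term of level $k$ is $2^{-k-1}\mathbf 1\{a_t\notin S_k(a^*)\}$ times the current mean of the sign of $S_k(a^*)$.

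Suppose that $S_{J-i}(a^*)\not\subseteq B_i$. Then no class $S_k(a^*)$ with $k\le J-i$ reaches its quota in epoch $i$. For $k=J-i+1-d$ with $1\le d\le M$, the bias stays on throughout the epoch, and the learner misses the class at least $3T_0/4$ times. The terms of this level add up to at least
$$\frac{3T_0}4\cdot\frac{2^{-k-1}}{2d\sqrt{Q_k}}\ge\frac{3\sqrt{T_0}}{128\,d}.$$
By (9), the expected regret against $a^*$ is at least $\frac3{256}M\sqrt{T_0}\log(M+1)$. We have $M\ge L/8$, $MT_0\ge T/2$ and $(M+1)^2\ge L$, so this is at least $\frac3{2048}\sqrt{LT}\log L$. Some fixed value of $(a^*,J)$ does at least as well as the average. ∎
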